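# The Computational Price of Consistent and Strategyproof Exchange Under Dichotomous Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange markets with dichotomous preferences, where consistency is the standard route to strategyproofness. For kidney exchange with cycles of length at most $k\ge3$, we show that any consistent mechanism that improves on the greedy approximation ratio $k$ by a constant needs exponential time, assuming a non-uniform version of Gap-ETH. For $k\ge4$, the same holds with ratio $k-1$ for the larger class of scoring mechanisms, which includes truthful local search. Both bounds are tight, and polynomial-time algorithms that ignore incentives beat both. For every $\delta>0$, we also construct a distributional constraint under which the optimum for $n$ agents is attained by a strategyproof mechanism and is approximable within $1+o(1)$ in polynomial time. Under this constraint, no polynomial-time mechanism that is strategyproof in expectation has ratio $n^{1-\delta}$, unless NP = RP.

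## 1 Introduction

A kidney exchange programme needs a clearing rule that can be computed and that gives patients no reason to conceal compatible donors. Under dichotomous preferences, each requirement is well understood separately. Hatfield (2005) proved that *consistent* mechanisms, whose choice survives the removal of unchosen allocations, are strategyproof. Aziz (2019) introduced *weak consistency* and extended the argument to multi-item exchange. His constrained utilitarian priority mechanism (CUP) is strategyproof and satisfies the maximum number of agents under any feasibility constraint. He leaves computation aside. When cycles have length at most $k\ge3$, the optimum is NP-hard to find, but it can be approximated within $(k+1)/2+\varepsilon$.

Much less is known about meeting both requirements. The greedy mechanism is consistent and has ratio $k$. Emek and Shpiro (2024) obtained $k-1+\varepsilon$ for agents who can omit acceptable items. Neither incentives nor complexity alone can explain the remaining gap. Emek and Shpiro ask for the best achievable ratio, and report knowing no lower bound in mechanism design without money that uses both requirements.

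Our main contribution is to determine what consistency can achieve in polynomial time, assuming a non-uniform version of the Gap Exponential Time Hypothesis (Gap-ETH). For every $k\ge3$, the greedy ratio is optimal. We then go beyond consistency to *scoring mechanisms*. These give each coalition a score that is monotone in the exchanges available among its members, and let the best coalition trade. The class contains all consistent and weakly consistent mechanisms, and also the local search of Emek and Shpiro with a fixed order on improvements. For every $k\ge4$, we show under the same hypothesis that the best ratio in this class is $k-1$. Scores may depend arbitrarily on the identities of the agents, and the algorithm that computes the outcome is unrestricted.

Our second contribution concerns all strategyproof mechanisms, including randomized ones. We construct a distributional constraint under which either requirement alone costs essentially nothing, whereas the two together cost a factor $n^{1-\delta}$ unless NP = RP.

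## 2 Related Work

Roth et al. (2005) gave an optimal strategyproof mechanism for pairwise kidney exchange. For each $k\ge3$, deciding whether a digraph can be covered by disjoint cycles of length at most $k$ is NP-complete (Abraham et al., 2007). Approximation algorithms come from weighted set packing (Biró et al., 2009). The ratio $(k+1)/2+\varepsilon$ is due to Berman (2000) and has since been improved, for $k=3$ to $3/2+\varepsilon$ (Wang et al., 2026). Hardness results for set packing, such as that of Lee et al. (2024), do not involve incentives.

The closest work is that of Emek and Shpiro (2024). Besides their upper bound, they show that $k-1$ cannot be beaten by truthful mechanisms from a family of standard local search algorithms. Our lower bounds restrict the choices a mechanism makes, and not the way it computes them. Strategyproof approximation without money has also been studied for weighted packing (Dughmi and Ghosh, 2010; Cembrano et al., 2026), where incentives can cause a loss even with unlimited computation.

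For mechanisms with money, separations between truthful and unrestricted approximation go back to Papadimitriou et al. (2008); see also Buchfuhrer et al. (2010) and Dobzinski and Vondrák (2012). We borrow their theme that a good ratio forces a mechanism to optimize over a rich family. Scoring mechanisms need not maximize welfare over any range, so a different argument is required. Ours uses a variant of the entropy argument behind correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012), and dependent random choice (see Fox and Sudakov, 2011).

## 3 Model and Concepts

We work in the single-item case of the model of Aziz (2019). Each agent in $N=\{1,\dots,n\}$ owns one item. A *market* is a loopless digraph $D$ on $N$, with an arc $i\to j$ if $i$ accepts the item of $j$. Fix a constant $k\ge3$. A cycle is *feasible* if its length is at most $k$. An *allocation* is a set of disjoint feasible cycles, and it *satisfies* the agents on those cycles. All other agents keep their items, so allocations are strongly individually rational.

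A mechanism $M$ maps each market $D$ to an allocation $M(D)$. It has *ratio* $r$ if it always satisfies at least $1/r$ times the maximum possible number of agents. It is *strategyproof* if no unsatisfied agent can obtain an acceptable item by changing her outgoing arcs. It is *omission-proof* if she cannot do so by deleting arcs, which is the notion used by Emek and Shpiro. Mechanisms are deterministic until Section 7.

**Example 1.** Take a central cycle of length $k$, and attach to each of its agents another cycle of length $k$ through new agents. A mechanism that insists on the central cycle has ratio at least $k$. Now remove one attached cycle. A mechanism that insists on satisfying all the central agents has ratio at least $k-1$.

**Consistency.** Following Aziz, suppose that $M$ extends to a rule $M(D,Y)$ choosing from every nonempty set $Y$ of allocations of $D$. Let $D'\subseteq D$, and let $Y'\subseteq Y$ consist of allocations of $D'$. The mechanism is *consistent* if $M(D,Y)\in Y'$ always implies $M(D',Y')=M(D,Y)$. It is *weakly consistent* if, whenever some member of $Y'$ satisfies the same agents as $M(D,Y)$, so does $M(D',Y')$.

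**Scoring mechanisms.** A coalition $S$ is *coverable* in $D$ if some allocation satisfies exactly $S$. Let $\mathcal C(D,S)$ be the set of feasible cycles of $D$ inside $S$. A *score* is a real function $\sigma(S,\mathcal C)$ that is nondecreasing in $\mathcal C$ and never takes the same value for two different coalitions. A *scoring mechanism* satisfies the coverable coalition that maximizes $\sigma(S,\mathcal C(D,S))$. The score need not be efficiently computable.

## 4 Consistency implies scoring

**Lemma 1.** *A consistent mechanism maximizes a fixed linear order on allocations. A weakly consistent mechanism maximizes a fixed linear order on coalitions. Both are scoring mechanisms, and every scoring mechanism is omission-proof.*

*Proof.* Start with all allocations of the complete market, and repeatedly remove the chosen one. By consistency, the choice from any set is its earliest removed member. Score a coalition by the best allocation that covers it using the given cycles. For weak consistency, remove at each step all allocations that satisfy the same agents as the chosen one, and score coalitions in order of removal.

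If an unsatisfied agent deletes arcs, coalitions without her keep their scores. Coalitions with her cannot gain, so the same coalition wins. ∎

Weak consistency turns out to be very demanding computationally.

**Proposition 1.** *Unless P = NP, no polynomial-time weakly consistent mechanism has ratio $n^{1-\delta}$, for any $\delta>0$.*

*Proof.* Given a digraph on $v$ vertices, run the mechanism on the complete market with $n=\lceil(v+2)^{1/\delta}\rceil$ agents. It satisfies its top coalition $S$, and $|S|\ge v+2$. Place the digraph on $v$ agents of $S$, and disjoint cycles of length two or three on the rest of $S$. In this market the mechanism satisfies $S$ exactly when the digraph has a cover by disjoint feasible cycles. ∎

## 5 Greedy and Local Search Mechanisms

We next place the known upper bounds in these classes. *Greedy* scans the feasible cycles in a fixed order and takes each one that is disjoint from those already taken.

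*Local search* has a parameter $q\ge1$ and starts from the empty allocation. A *move* removes at most $q$ cycles and adds at most $kq+1$, producing an allocation whose satisfied set strictly contains the previous one. The mechanism applies the first available move in a fixed order until none remains.

**Proposition 2** (cf. Emek and Shpiro, 2024). *Greedy is consistent and has ratio $k$. Local search is a scoring mechanism and has ratio $k-1+k/(2q)$. Both run in polynomial time for fixed $k$ and $q$.*

*Proof.* Greedy maximizes a lexicographic order on allocations. Every cycle of an optimal allocation contains an agent satisfied by Greedy, which gives the ratio.

Order the sequences of moves lexicographically, ranking each sequence above its proper prefixes. Local search follows the best sequence available. A sequence that ends by satisfying $S$ uses only cycles inside $S$. We can therefore score $(S,\mathcal C)$ by the best sequence that ends at $S$ and uses only cycles of $\mathcal C$. There are polynomially many possible moves and at most $n$ steps.

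For the ratio, form a bipartite multigraph between the chosen cycles and the cycles of an optimum, with one edge per shared agent. Consider a component with $u$ edges and $c$ chosen cycles, which contain $w$ agents. Then $u\le w$ and $2c\le w\le kc$. By connectivity, the optimum satisfies at most $k(u-c+1)$ agents in the component. If $u<w$, this is at most $(k-1)w$. If $u=w$ and $c>q$, it is at most $(k-1+k/(2q))w$. If $u=w$ and $c\le q$, the optimum satisfies only $w$ agents there, since otherwise a move would be available. ∎

## 6 Impossibility Results for Scoring Mechanisms

We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in a non-uniform form, with hardness at every large input length. The bound on occurrences is without loss of generality, by the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Hypothesis (non-uniform Gap-ETH).** *There are constants $\delta_0,\eta_0>0$ and $\Delta$ such that the following holds for every sufficiently large $v$. Consider 3-CNF formulas with at most $v$ variables, each occurring at most $\Delta$ times. No circuit of size $2^{\delta_0v}$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\eta_0v$ clauses.*

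**Theorem 1.** *Assume non-uniform Gap-ETH, and fix $k$ and $\varepsilon\in(0,1)$. Each of the following requires circuits of size $2^{\Omega(n)}$:*

1. *any consistent mechanism with ratio $k-\varepsilon$, if $k\ge3$;*
2. *any scoring mechanism with ratio $k-1-\varepsilon$, if $k\ge4$.*

The idea is as follows. Let $\theta$ be the best score attainable with few cycles. A good ratio forces a dense family of larger allocations to beat $\theta$. Whenever one of them is present, the outcome of the mechanism must also beat $\theta$. We hide a hard matching problem inside such an allocation. A mechanism that failed to solve it would produce many smaller allocations beating $\theta$, and an extremal choice of the family rules this out.

The difficulty is that the family is arbitrary. It might be an error-correcting code, in which the rest of the allocation determines the hidden part. We remove such dependencies by letting some agents trade freely.

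Logarithms are natural, and KL denotes relative entropy. We use the standard bound
$$\mathbb E_\mu\big[\max\{0,\log(\mu/\nu)\}\big]\le \mathrm{KL}(\mu\|\nu)+1.\tag{1}$$

### A hard matching problem

A *gadget* is a $k$-partite $k$-uniform hypergraph without isolated vertices, with parts $0,\dots,k-1$. The vertices of part $0$ are *choosers*. We require the following.

- Each chooser lies in at most three edges. Each vertex in a part numbered $3$ or higher lies in exactly one edge.
- The edges are partitioned into *pieces* of at most four edges. The edges of a piece have distinct choosers, and different pieces share only choosers.

**Lemma 2.** *Under the hypothesis, there are $\delta,\eta\in(0,1)$ such that the following holds for all large $h$. Among gadgets with $h$ choosers, no circuit of size $e^{\delta h}$ distinguishes those with a matching of size $h$ from those whose matchings all have size at most $(1-\eta)h$.*

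*Proof.* We adapt the usual reduction to three-dimensional matching (Garey and Johnson, 1979). Take $v=\lfloor h/(4\Delta)\rfloor$. Remove tautologies and repeated literals, and duplicate every clause.

A variable $x$ with $d\ge2$ occurrences gets choosers $x_1,\dots,x_d$ and edges
$$T_i=(x_i,u_i,v_i^T),\qquad F_i=(x_i,u_{i-1},v_i^F),$$
with indices modulo $d$ and separate vertices for each variable. Each clause $C$ is also a chooser. If $C$ contains the $i$th occurrence of $x$, it gets the edge $(C,u,v_i^F)$ for a positive occurrence and $(C,u,v_i^T)$ for a negative one, where $u$ is new. Complete all edges with new vertices in the remaining parts. A piece consists of $T_i$, $F_{i+1}$ and the clause edges meeting them. Add isolated edges to reach $h$ choosers.

A satisfying assignment gives a matching of size $h$. Conversely, if a matching covers all choosers of $x$, it uses all the $T_i$ or all the $F_i$, and this assigns a value to $x$. Assign the other variables arbitrarily. A violated clause is then unmatched or contains a variable with an unmatched chooser. So each unmatched chooser accounts for at most $2\Delta$ violated clauses. ∎

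### A threshold score

Fix a mechanism $M$ as in Theorem 1. Put $r=k$ in case 1 and $r=k-1$ in case 2.

In case 1, represent the order of Lemma 1 by distinct numbers. Let $\Phi(D)$ be the number of $M(D)$, and put $w(D)=M(D)$. In case 2, let $\Phi(D)$ be the winning score, and let $w(D)$ consist of all feasible cycles inside the winning coalition. In both cases:

- **(P1)** If $D'$ contains every cycle of $w(D)$, then $\Phi(D')\ge\Phi(D)$. In particular, $\Phi$ is monotone.
- **(P2)** If $\Phi(D')=\Phi(D)$, then $M$ satisfies the same agents in both markets.

Set
$$C_0=2k^3/\varepsilon,\qquad \lambda=\frac{\log(256k)+3}{\eta},\qquad \Lambda=2k(C_0+\lambda+1),\qquad \zeta=\delta/6.$$
Further positive constants $d,\kappa,\tau,\xi,\beta,\alpha,\gamma$ are specified below. Each depends only on the constants above and on those preceding it in this list. Throughout, $n$ is sufficiently large.

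Let $p=\lfloor n/k^2\rfloor$ and $s_0=\lfloor\xi p\rfloor$, where $\xi\le1/2$. Fix disjoint *layers* $L_1,\dots,L_k$ of $kp$ agents each. A market is *layered* if every arc goes from some $L_i$ to $L_{i+1}$, with indices modulo $k$. All its feasible cycles then have length $k$. Every market in the rest of this section is layered.

Let $\theta$ be the maximum of $\Phi(D)$ over layered markets in which $M$ selects at most $s_0$ cycles. Choose a maximizer $D$, let $S_0$ be its satisfied set, and let $D_0$ be the union of the cycles in $w(D)$. By (P1), $\Phi(D_0)=\theta$. Write $|S_0|=ks$.

Add to $D_0$ another $s_0-s$ disjoint cycles outside $S_0$. The score stays $\theta$, by monotonicity and the definition of $\theta$. So $M$ still satisfies only $S_0$, and its ratio gives $s\ge s_0/k$.

For $1\le i\le k$ and $1\le l<k$, fix a *pool* $P_{i,l}\subseteq L_{i+l}\setminus S_0$ of size $p$, with all pools disjoint. Identify each pool with $[p]$, and put $\Omega=[p]^{k-1}$. For $a\in S_0\cap L_i$ and $\omega\in\Omega$, the *petal* $(a,\omega)$ is the cycle through $a$ and the agents $\omega_l\in P_{i,l}$. We only ever add arcs of petals, so every feasible cycle will be a petal or lie inside $S_0$.

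Suppose we are given a set $A\subseteq S_0$ and a market $D_1\subseteq D_0$. For $R\subseteq A$, a vector $z\in(\Omega\cup\{\bot\})^{A\setminus R}$ gives each agent of $A\setminus R$ one petal or none. We identify $z$ with its set of petals and write $|z|$ for their number. Let $D(z,R)$ be the union of $D_1$, the petals of $z$, and all petals of agents in $R$ that are disjoint from those of $z$.

Call $z$ *$R$-good* if its petals are pairwise disjoint and $\Phi(D(z,R))>\theta$. Define weights $b(\bot)=1$ and $b(\omega)=1/|\Omega|$. Extend $b$ multiplicatively to vectors and additively to sets of vectors.

**Lemma 3.** *We can choose $A$ and $D_1$ so that $\varepsilon s_0/k^2\le|A|\le ks_0$ and:*

1. *the $\emptyset$-good vectors have total weight at least $e^{-C_0|A|}$;*
2. *every $R$-good vector $z$ has $|z|+|R|>|A|/k$.*

*Proof.* Give each of the $rs$ agents of $S_0$ in the first $r$ layers an independent uniform petal. Since $s\le p/2$, the petals are pairwise disjoint with probability at least $2^{-k^2s}$. Suppose they are, and let $D$ be their union with $D_0$.

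The allocation $M(D)$ has at least $rs/(r-\varepsilon)\ge s(1+\varepsilon/k)$ cycles. Hence $\Phi(D)>\theta$ by (P1) and (P2). Let $S_1$ be the set of satisfied agents in $S_0$, and let $A\subseteq S_1$ be those satisfied by petals. Let $D_1$ be the union of the cycles of $w(D)$ inside $S_0$. The only petals in $w(D)$ are those of $A$, so by (P1) they form an $\emptyset$-good vector.

Let $q\le s$ be the number of cycles of $M(D)$ inside $S_0$. Then
$$\varepsilon s/k\le|A|\le k(s-q).$$
The market $D_1$ has at most $q$ disjoint cycles. In case 1 it consists of $q$ disjoint cycles. In case 2 the agents of $S_0\cap L_k$ have no petals, so $|S_1\cap L_k|=q$, and every cycle of $D_1$ meets this set. Thus an allocation of $D(z,R)$ has at most $q+|z|+|R|$ cycles. A score above $\theta$ needs more than $s_0\ge s$ cycles, which proves part 2.

The pair $(A,S_1)$ determines $D_1$. Indeed, $D_1$ is formed by the feasible cycles of $D_0$ inside $S_1\setminus A$ in case 1, and inside $S_1$ in case 2. There are at most $3^{ks}$ pairs, so one of them occurs with probability at least $2^{-k^2s}3^{-ks}\ge e^{-C_0|A|}$. This pair satisfies part 1. ∎

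### Passing to a product distribution

Let $\mathcal G(R,t)$ be the set of $R$-good vectors with at most $t$ petals, and put $Z(R,t)=b(\mathcal G(R,t))\le2^{|A|}$. Fix $R\subseteq A$ and an integer $0\le t\le|A|$ that maximize
$$\log Z(R,t)-\lambda t-\Lambda|R|,$$
and write $Z=Z(R,t)$. Comparing with $(\emptyset,|A|)$ gives $\Lambda|R|\le(C_0+\lambda+1)|A|$, so $|R|\le|A|/(2k)$. By Lemma 3,
$$|z|\ge |A|/(2k)\quad\text{for all }z\in\mathcal G(R,t).\tag{2}$$
Maximality also gives
$$Z(R\cup E,t-j)\le e^{\Lambda|E|-\lambda j}Z\quad\text{for all }E\subseteq A\setminus R\text{ and integers }j\ge0.\tag{3}$$
Deleting the coordinates in $E$ maps $\mathcal G(R,t)$ into $\mathcal G(R\cup E,t)$, because the associated market only grows.

**Lemma 4.** *Let $1/\gamma$ be a positive integer. There are disjoint sets $R',I\subseteq A$ with $m=|I|=\Omega(n)$, a vector $B$ on $A\setminus(R'\cup I)$, a product distribution $\nu=\prod_{a\in I}\nu_a$, a set $\mathcal E$ of vectors on $I$, and a number $K>0$, with the following properties. Writing $\mathcal U_j=\{z:(B,z)\in\mathcal G(R',t-j)\}$:*

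1. *$\sum_a\nu_a(\Omega)\ge m/(4k)$ and $\sum_a\mathrm{KL}(\nu_a\|b/2)\le16k(\Lambda+1)m$;*
2. *$\mathcal E\subseteq\mathcal U_0$, $\ \nu(\mathcal E)\ge e^{-65k\gamma m}$, and $\nu(z)\le Kb(z)$ for all $z\in\mathcal E$;*
3. *$Kb(\mathcal U_j)\le e^{(\Lambda+2)\gamma m-\lambda j}$ for all $j\ge0$.*

*Proof.* Let $\mu$ be the distribution $b/Z$ on $\mathcal G(R,t)$, with marginals $\mu_X$ for $X\subseteq A\setminus R$. Define
$$\mathrm{Ent}(X)=-\mathbb E_\mu\log\frac{\mu_X(z_X)}{b(z_X)}.$$
Let $F(i)$ be the average of $\mathrm{Ent}(X)$ over the sets $X$ that omit exactly $i$ coordinates, and put $g(i)=F(i-1)-F(i)$.

The function Ent differs from Shannon entropy by a sum over coordinates. Since conditioning reduces entropy, $g$ is nondecreasing. Also $g\le\log2$, because each coordinate has total weight two. By Jensen's inequality, Ent is at most the logarithm of the weight of the support. Hence (3) gives $F(1)\le\log Z+\Lambda=F(0)+\Lambda$, that is, $g(1)\ge-\Lambda$.

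Put $L=\lceil(\Lambda+1)/\gamma\rceil$ and $i_l=i_0(1+1/\gamma)^l$, where $i_0=\lfloor|A\setminus R|(1+1/\gamma)^{-L}\rfloor$. Some $l<L$ has $g(i_{l+1})-g(i_l)\le\gamma$. Set $m=i_l/\gamma$, so that $i_{l+1}=i_l+m$.

Choose disjoint uniformly random sets $E,I\subseteq A\setminus R$ of sizes $\gamma m$ and $m$, and let $R'=R\cup E$. Draw $B$ from the marginal of $\mu$ on the remaining coordinates. Let $\mu^B$ be the conditional distribution on $I$, and let $\nu$ be the product of its one-coordinate marginals. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\mu^B\|\nu)=m\,g(i_{l+1})-\sum_{i=i_l+1}^{i_{l+1}}g(i)\le\gamma m.\tag{4}$$
Moreover,
$$\mathbb E\sum_{a\in I}\mathrm{KL}(\nu_a\|b/2)=m\big(\log2-g(i_{l+1})\big)\le(\Lambda+1)m.\tag{5}$$

Put $K_0=2^{\gamma m}b(B)/(Z\mu(B))$, where $\mu(B)$ is the marginal probability of $B$. Summing over the coordinates in $E$ shows that $\mu^B(z)\le K_0b(z)$ for all $z$. By (3),
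$$\mathbb E\sum_{j=0}^{t}e^{\lambda j}K_0b(\mathcal U_j)\le\mathbb E\sum_{j=0}^te^{\lambda j}\,2^{\gamma m}\frac{Z(R',t-j)}{Z}\le(n+1)e^{(\Lambda+1)\gamma m}.\tag{6}$$

By (2), the variable $\sum_a\nu_a(\Omega)/m\in[0,1]$ has mean at least $1/(2k)$. It is therefore at least $1/(4k)$ with probability at least $1/(4k)$. Each nonnegative variable in (4)–(6) exceeds $16k$ times its stated bound with probability at most $1/(16k)$. Fix $E,I,B$ for which the first event holds and the other three fail. This gives part 1, and part 3 with $K=4K_0$.

Finally, let
$$\mathcal E=\{z:\ 1/4\le\mu^B(z)/\nu(z)\le e^{64k\gamma m+4}\}.$$
The lower inequality fails with $\mu^B$-probability at most $1/4$. So does the upper one, by (1) and Markov's inequality. Thus $\mu^B(\mathcal E)\ge1/2$. Since $\mu^B$ is supported on $\mathcal U_0$, part 2 follows. ∎

### Embedding a gadget

For a petal $\pi=(a,\omega)$, write $\nu(\pi)=\nu_a(\omega)$. We will map the choosers of a gadget to agents of $I$ in a single layer $L_i$, and its part $l$ to the pool $P_{i,l}$. Every edge then becomes a petal.

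**Lemma 5.** *There is $d=d(k,\Lambda)\in(0,1)$ such that every $\kappa\in(0,1)$ admits $\tau=\tau(k,d,\kappa)\in(0,1)$ with the following property. There are a set $I_0\subseteq I$ within one layer with $|I_0|\ge\tau m$, a set $G$ of petals of agents in $I_0$, and $\ell\ge1/(16k)$, such that:*

1. *$\ell\le|\Omega|\nu(\pi)\le2\ell$ for all $\pi\in G$, and each agent of $I_0$ has at least $d|\Omega|$ petals in $G$;*
2. *if the choosers of a piece are mapped independently and uniformly to $I_0$, then with probability at least $1-\kappa$ the piece is* rich: *at least a $\tau$ fraction of the placements of its other vertices send all its edges into $G$.*

*Proof.* Draw $a$ uniformly from $I$ and $\omega$ from $\nu_a$. By Lemma 4(1), $\omega\ne\bot$ with probability at least $1/(4k)$. Petals with $|\Omega|\nu_a(\omega)<1/(16k)$ account for probability at most $1/(16k)$. By (1) and Lemma 4(1), the same holds for petals with $|\Omega|\nu_a(\omega)$ above a suitable constant depending on $k$ and $\Lambda$.

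Split the remaining petals by layer and into dyadic ranges of $|\Omega|\nu(\pi)$. There are boundedly many classes. For a suitable $d$, one class therefore has at least $2dm|\Omega|$ petals. Let $[\ell,2\ell]$ be its range, and let $G_a\subseteq\Omega$ describe its petals at $a$. The set $I_1$ of agents with $|G_a|\ge d|\Omega|$ has size at least $dm$.

Form a random *box* in $\Omega$ by drawing four independent uniform values in each coordinate and taking the product. Applying Jensen's inequality once per coordinate shows that, for $a\in I_1$, the set $G_a$ contains the box with probability at least $d_1=d^{4^{k-1}}$. Let $J\subseteq I_1$ be the set of agents for which this happens.

Put $\tau=\min\{\kappa d_1^4,dd_1\}/2$. Call a quadruple of agents *bad* if it lies in $J^4$ with probability less than $\tau$. Then
$$\mathbb E\Big[|J|^4-\kappa^{-1}\,\#\{\text{bad quadruples in }J^4\}\Big]\ge d_1^4|I_1|^4/2.$$
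Take for $I_0$ a value of $J$ attaining this bound, and let $G$ consist of the petals $(a,\omega)$ with $a\in I_0$ and $\omega\in G_a$. Then $|I_0|\ge\tau m$, and at most a $\kappa$ fraction of $I_0^4$ is bad.

A piece has at most four vertices in each part, so a uniform placement can be read off a random box. Complete the images of its choosers to a uniform quadruple. If that quadruple is not bad, the piece is rich. ∎

Fix $\kappa<1/4$ and then $\xi\le1/2$ so small that
$$(1-2\kappa)^4(d^4/2)^{3\kappa}\ge e^{-\zeta},\qquad 16k^3\xi/\tau\le\min\{\kappa,d^4/2\}.\tag{7}$$

Given a gadget $H$, define a random map $\varphi$ as follows. First map the choosers independently and uniformly to $I_0$. Then place the pieces independently. A rich piece receives, with probability $1-\kappa$, a uniform placement among those sending all its edges into $G$. In every other case the piece receives a uniform placement.

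For a vector $z$ on $I$, put $W_z(\pi)=1/\nu(\pi)$ if $\pi\in z\cap G$, and $W_z(\pi)=0$ otherwise. The next lemma says that the image of a matching is well hidden among many independent petals.

**Lemma 6.** *There are constants $\alpha,\beta\in(0,1)$ and a set $\mathcal T$ with $\nu(\mathcal T)\ge1-e^{-\beta m}$ such that the following holds. Let $H$ be a gadget with $h\le\alpha m$ choosers, and let $X$ be a matching of $H$.*

1. *If $z$ differs from a member of $\mathcal T$ in at most $h$ coordinates, then*
$$\mathbb E_\varphi\prod_{f\in X}W_z(\varphi(f))\le2^h.$$
2. *Let $z\in\mathcal T$ and $|X|=h$, and let $Q$ be a set of at most $k^2s_0$ pool agents. Call $\varphi$* admissible *if it is injective on the choosers and maps the vertices not covered by $X$ injectively outside $Q$. Then*
$$\mathbb E_\varphi\Big[\mathbf 1_{\mathrm{admissible}}\prod_{f\in X}W_z(\varphi(f))\Big]\ge e^{-\zeta h}.$$

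*Proof.* Relative to a uniform map, the density of $\varphi$ is a product with one factor per piece. Each factor lies in $[\kappa,1/\tau]$ and depends only on the shape and image of that piece.

Condition on the images of all vertices outside an edge $f$. At most three factors involve vertices of $f$. So the conditional distribution $q$ of $\varphi(f)$ belongs to a fixed family of $O(n^{12k})$ distributions on $I_0\times\Omega$. Each is within a factor $(\kappa\tau)^{-3}$ of uniform, and in particular $q(G)\ge(\kappa\tau)^3d$.

For $z\sim\nu$, the sum $\sum_\pi q(\pi)W_z(\pi)$ has mean $q(G)$. It consists of independent terms, one per agent of $I_0$, each in $[0,C_1/m]$ with $C_1=16k\kappa^{-3}\tau^{-4}$. Let $\mathcal T$ contain those $z$ for which the sum lies in $(1\pm\kappa/2)q(G)$ for every $q$ in the family. Hoeffding's inequality and a union bound give the constant $\beta$. Choose $\alpha$ with $C_1\alpha\le\kappa(\kappa\tau)^3d/2$. Then for $z\in\mathcal T$, even after at most $h$ terms are changed or omitted,
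$$(1-\kappa)q(G)\le\sum_\pi q(\pi)W_z(\pi)\le(1+\kappa)q(G).\tag{8}$$

The edges of $X$ are disjoint. We may therefore condition on everything outside one edge and apply (8) to its factor. Removing the factors one at a time proves part 1.

For part 2, let $U_0$ be the probability that $\varphi(X)\subseteq G$ and the uncovered vertices are mapped injectively outside $Q$. Fix the images of the choosers and reveal the pieces in order. The gadget has at most $3kh\le3k^2s_0$ vertices, so each uncovered vertex has at most $4k^2s_0$ forbidden values. A piece has at most $4k$ vertices, and so uses a forbidden value with probability at most $16k^3\xi/\tau$.

By (7), a rich piece meets both requirements with probability at least $1-2\kappa$. Any other piece does so with probability at least $d^4/2$, since its edges in $X$ are disjoint and uniformly placed. There are at most $3h$ pieces, and in expectation at most $3\kappa h$ are not rich. Jensen's inequality yields
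$$U_0\ge(1-2\kappa)^{3h}(d^4/2)^{3\kappa h}.$$

Now process the edges $f\in X$ in order. In the expectation defining $U_0$, replace the indicator of $\varphi(f)\in G$ by $W_z(\varphi(f))$ times the indicator that the image of its chooser differs from those of the edges already processed. At that point no other factor depends on $\varphi(f)$. By (8), each replacement loses a factor of at most $1-\kappa$. Since $X$ covers every chooser, the final expectation is the one in part 2. It is at least $(1-\kappa)^hU_0\ge e^{-\zeta h}$ by (7). ∎

### The reduction

*Proof of Theorem 1.* Choose $\gamma$, with $1/\gamma$ an integer, so that
$$65k\gamma\le\tfrac12\min\{\beta,\zeta\alpha\},\qquad(\Lambda+2)\gamma\le\alpha/2.$$
Put $h=\lfloor\alpha m\rfloor=\Omega(n)$. The layers, the pools and $D_1,R',I,B,\nu,I_0,G$ do not depend on any gadget. We give them as advice to the following randomized test for a gadget $H$ with $h$ choosers.

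**The test.** Draw $\varphi$ as above and, independently, $y\sim\nu$. Abort unless $\varphi$ is injective. For a matching $X$ of $H$, let $z^X$ be the vector on $I$ that contains the petals $\varphi(X)$, has $\bot$ at the images of unmatched choosers, and agrees with $y$ elsewhere. Abort unless the petals of $(B,z^\emptyset)$ are pairwise disjoint and avoid the image of $\varphi$. Otherwise let $D$ be the union of:

- $D_1$ and the petals of $(B,z^\emptyset)$;
- the petals $\varphi(f)$, for edges $f$ of $H$, that belong to $G$;
- all petals of agents in $R'$ that avoid both $(B,z^\emptyset)$ and the image of $\varphi$.

Compute $M(D)$, and let $X'$ be the set of edges whose images it selects. Accept if $|X'|>(1-\eta)h$.

The set $X'$ is a matching. So the test never accepts a gadget whose matchings all have size at most $(1-\eta)h$. From now on, suppose that $H$ has a matching $X$ of size $h$.

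**The market has no unintended cycles.** Consider a feasible cycle of $D$ through a pool agent in the image of $\varphi$. Its pool agents lie in the image of one piece. Its remaining agent is the image of a chooser, which has just one edge $f$ in that piece. The first and last pool agents of the cycle are therefore those of $\varphi(f)$. For $k=3$ this identifies the cycle as $\varphi(f)$. For $k\ge4$ the same follows by tracing backwards through the vertices that lie only in $f$.

Consequently, $w(D)$ contains $\varphi(f)$ only if $f\in X'$. This is immediate in case 1. In case 2 we have $k\ge4$, so $\varphi(f)$ contains an agent who lies on no other feasible cycle. By (P1),
$$\Phi(D)>\theta\quad\Longrightarrow\quad(B,z^{X'})\text{ is }R'\text{-good}.\tag{9}$$

**The score exceeds $\theta$ often enough.** Let $\mathcal A$ be the event that the test does not abort, $\varphi(X)\subseteq G$, $z^X\in\mathcal E\cap\mathcal T$ and $\Phi(D)>\theta$.

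Fix $z\in\mathcal E\cap\mathcal T$ and write $D_z=D((B,z),R')$. Let $Q$ consist of the pool agents that lie on petals of $(B,z)$ or are satisfied by $M(D_z)$. Then $|Q|\le(k-1)|A|\le k^2s_0$.

Suppose that $\varphi$ is admissible, $\varphi(X)\subseteq z\cap G$, and $y$ agrees with $z$ away from the images of the choosers. Then the test does not abort and $z^X=z$. Every cycle of $w(D_z)$ is present in $D$, because the vertices not covered by $X$ are mapped outside $Q$. Hence $\Phi(D)\ge\Phi(D_z)>\theta$.

The probability of these three conditions is $\nu(z)$ times the expectation in Lemma 6(2). Summing over $z$ gives
$$\Pr[\mathcal A]\ge e^{-\zeta h}\big(e^{-65k\gamma m}-e^{-\beta m}\big)\ge\tfrac12e^{-2\zeta h}.\tag{10}$$

**The test rarely rejects on $\mathcal A$.** Put $j=\lceil\eta h\rceil$. If $\mathcal A$ holds and the test rejects, then $z^{X'}$ has at least $j$ fewer petals than $z^X\in\mathcal U_0$. By (9), $z^{X'}\in\mathcal U_j$.

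Fix a matching $Y$ and a vector $z'\in\mathcal U_j$. We bound the probability that $\mathcal A$ holds, $X'=Y$ and $z^Y=z'$. We may assume this probability is positive, so that $z'$ is within $h$ coordinates of a member of $\mathcal T$.

Fix a map $\varphi$ compatible with the event, and let $J$ be the set of agents in $I$ that are not images of choosers. The event forces $y$ to agree with $z'$ on $J$, and this determines $z^X\in\mathcal E$. Lemmas 5(1) and 4(2) give
$$\Big(\frac{\ell}{|\Omega|}\Big)^h\prod_{a\in J}\nu_a(z'_a)\le\nu(z^X)\le Kb(z^X)=K|\Omega|^{|Y|-h}\,b(z').$$
Given $\varphi$, the event thus has probability at most $K\ell^{-h}|\Omega|^{|Y|}b(z')$.

A compatible $\varphi$ satisfies $\varphi(Y)\subseteq z'\cap G$. By Lemmas 5(1) and 6(1), this has probability at most $(2\ell/|\Omega|)^{|Y|}2^h$. Since $\ell\ge1/(16k)$, the product of the two bounds is at most $(64k)^hKb(z')$.

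There are at most $4^h$ matchings $Y$. By Lemma 4(3) and the choices of $\lambda$ and $\gamma$,
$$\Pr[\mathcal A\text{ and rejection}]\le(256k)^hKb(\mathcal U_j)\le(256k)^he^{h-\lambda\eta h}=e^{-2h}.\tag{11}$$

**Conclusion.** By (10) and (11), the test accepts with probability at least $e^{-3\zeta h}=e^{-\delta h/2}$. Pieces have bounded size, so their placements can be enumerated. Apart from one call to $M$, the test therefore runs in polynomial time, with sampling error at most $2^{-n^2}$.

Repeat the test $e^{\delta h/2}\mathrm{poly}(n)$ times. By a union bound over all gadgets, some fixed choice of random bits is correct on every input (Adleman, 1978). Lemma 2 now implies that a circuit for $M$ has size at least $e^{\delta h/2}/\mathrm{poly}(n)=2^{\Omega(n)}$. ∎

**Corollary 1.** *Assume non-uniform Gap-ETH. The best constant ratio of a polynomial-time consistent mechanism is $k$ for every $k\ge3$. The infimum of the constant ratios of polynomial-time scoring mechanisms is $k-1$ for every $k\ge4$. In both cases, polynomial-time algorithms achieve a strictly smaller ratio.*

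*Proof.* Combine Theorem 1, Proposition 2 and the ratio $(k+1)/2+\varepsilon$ of Berman (2000), giving each cycle its length as weight. ∎

## 7 An Impossibility Result for All Strategyproof Mechanisms

Aziz (2019, Theorem 2) shows that CUP is strategyproof under any feasibility constraint. We show that this generality does not carry over to polynomial-time approximation.

We now replace the bound $k$ by a constraint on allocations that is fixed independently of the reports. Mechanisms may randomize over feasible allocations, and their ratio refers to the expected number of satisfied agents. A mechanism is *omission-proof in expectation* if no agent can raise her probability of being satisfied by deleting arcs. This is weaker than strategyproofness in expectation.

**Theorem 2.** *For every $\delta>0$, there is a constraint, checkable in polynomial time, under which:*

1. *a strategyproof mechanism has ratio $1$;*
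2. *a polynomial-time algorithm has ratio $1+o(1)$;*
3. *unless NP = RP, no polynomial-time mechanism that is omission-proof in expectation has ratio $n^{1-\delta}$.*

*Proof.* Fix an integer $r\ge\max\{4,3/\delta\}$ and put $g=\lfloor n^{1/r}\rfloor$. Divide the agents into *regions* of size $g$ and one *hub*, whose size is at least $g^2$ and less than $g^2+g$. The constraint has three parts.

- Cycles stay inside a region or inside the hub, and in each of these either everybody trades or nobody does.
- A region may trade only if the hub trades.
- Cycles longer than three have a minimum quota: the number of regions using them is zero or at least two. The hub is exempt from this rule and does not count towards it.

Part 1 holds for CUP.

For part 2, use bipartite matching to find a cycle cover of the hub and of each region that has one. If the hub has none, no trade is feasible. Otherwise take all the covers found, and if exactly one region uses a long cycle, drop that region. This satisfies at least $g^2$ agents and loses at most $g$. The ratio is thus at most $1+1/g$.

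For part 3, suppose that such a mechanism exists. Let $\Gamma$ be a digraph on $g\ge2$ vertices. We decide whether it has a *short cover*, meaning a cover by disjoint cycles of length at most three. Take $n=g^r$. For each possible number $c$ of two-cycles in a short cover, run the following experiment.

Choose a region $J$ uniformly at random and give it a uniformly relabelled copy of $\Gamma$. Give every other region just the arcs of an independent uniform short cover with $c$ two-cycles. Give the hub one fixed cycle through all its agents. Run the mechanism, and accept if $J$ trades.

No other region can use a long cycle. So if $J$ trades, the quota forces it to use a short cover, and $\Gamma$ has one.

Conversely, let $x$ be a short cover of $\Gamma$ with $c$ two-cycles. Suppose first that $J$ reports only the relabelled arcs of $x$. The regions then have independent and identically distributed reports, and the market is independent of $J$. All $n$ agents can be satisfied, so the mechanism satisfies at least $n^\delta\ge g^3\ge g^2+g$ agents in expectation. The hub has $g^2$ agents, so at least one region trades in expectation. Hence $J$ trades with probability at least $1/n$.

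Now let the agents of $J$ restore their other arcs, one agent at a time. Each of them is satisfied exactly when $J$ trades. By omission-proofness, no step lowers the probability that $J$ trades. The experiment therefore accepts with probability at least $1/n$. Repeating it places an NP-complete problem in RP. ∎

## 8 Conclusions

Consistency gives strategyproofness at no loss of welfare when computation is unlimited. In polynomial time, assuming non-uniform Gap-ETH, it cannot improve on the greedy ratio for kidney exchange with $k\ge3$. Under the same hypothesis, scoring whole coalitions lowers the best ratio by exactly one when $k\ge4$. Under a specially constructed distributional constraint, every polynomial-time strategyproof mechanism loses almost all the welfare in the worst case, unless NP = RP.

We have not determined the best ratio of arbitrary strategyproof mechanisms when cycle length is the only constraint. Theorem 1 indicates that, for $k\ge4$, a constant improvement on $k-1$ must use randomization or choices that no monotone score explains. Scoring mechanisms for $k=3$ also remain open, as does the question of whether a weaker complexity assumption suffices for Theorem 1.
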